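# An analyticity threshold for circulant preconditioning in space-invariant image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularizing circulant preconditioners assume that the signal space of a blur, taken at a truncation level $\alpha$, consists of low Fourier frequencies. We test this assumption as $\alpha\to0$, neglecting only a vanishing fraction of the signal directions. The setting is the continuous problem on a cube of any dimension, with zero boundary conditions and uncropped data, for three classes of regularly decaying transfer functions.

For radial subexponential decay the assumption is correct, and a circulant moves almost all signal eigenvalues close to 1. For exponential or faster decay, including the Moffat, Gaussian and Airy blurs, it is false. The signal space is then locally band-limited, with a convex band that depends on the position. For these blurs, a positive semidefinite circulant of norm polynomial in $1/\alpha$ either makes the Landweber method diverge along a non-negligible number of directions, or leaves its iteration count at least $\alpha^{-1+o(1)}$.

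**Keywords:** Landweber, signal space, Toeplitz and circulant operators, preconditioning, regularization.

**AMS SC:** 65F22, 65F08, 45Q05, 47B35.

## 1 Introduction

A space-invariant imaging system convolves an object $f$, supported in a bounded region $\Omega\subset\mathbb R^d$, with a point spread function (PSF) $K$. Recovering $f$ from a noisy version $g$ of $Af=K*f$ is an ill-posed problem. One therefore fixes $\alpha>0$ and restores only the *signal space*, spanned by the $N_\alpha$ eigenvectors of $A^*A$ with eigenvalue above $\alpha$. Its orthogonal complement is the *noise space*.

The Landweber method does this in about $1/\alpha$ steps. Building on Hanke, Nagy and Plemmons [2], Brianzi, Di Benedetto and Estatico [1] accelerate it by the iteration

$$f_{k+1}=f_k+\tau DA^*(g-Af_k),\tag{1}$$

where the circulant $D$ inverts the blur on low frequencies only.

Their analysis raises two questions [1, §4]. Do the eigenvalues of $M=DA^*A$ near 1 correspond to the signal space? Does the noise space correspond to the eigenvalues near 0? They take it as known that these two spaces consist of low and high frequencies. As a partial answer, in the manner of [3], they prove that all but $o(N)$ of the $N$ Fourier vectors are approximate eigenvectors of $M$, for a fixed generating function.

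When a fixed blur is sampled on finer and finer grids, however, the whole signal space has dimension $o(N)$. To address ill-posedness, one must allow only $o(N_\alpha)$ exceptions as $\alpha\to0$.

We settle the questions at this scale, for a cube $\Omega$ and the three types of blur defined in §2.1. The answer depends on whether the PSF extends analytically to a strip.

- *Radial subexponential transfer function.* Both answers are positive. Up to $o(N_\alpha)$ directions and a small error in norm, the signal space is a Fourier subspace, and a suitable circulant makes $M$ the projection onto it (Theorem 3.1).
- *Exponential or faster decay: the signal space.* Near each point $x$, the rescaled signal space converges to the space of functions with spectrum in a convex body $B(x)$. This holds on every bounded Lipschitz domain (Theorem 4.1). On the cube, $B(x)$ grows without bound near the boundary, and no span of Fourier vectors approximates the signal space (Corollary 4.1).
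- *Exponential or faster decay: preconditioning.* Suppose that $D\ge0$ has norm polynomial in $1/\alpha$ and produces $o(N_\alpha)$ large outliers. Then, for $0<s\le1$, $M$ has asymptotically no more eigenvalues above $\alpha^s$ than $A^*A$ has. There is no cluster at 1, and no gain in the exponent of the iteration count (Theorem 5.1).

Earlier work concerns mainly eigenvalues. Widom [4] found three regimes for truncated convolutions, treating the two analytic ones on an interval. Bandtlow and Nivoche [5] count singular values for spaces of holomorphic functions, and Finski [6] studies exponentially small eigenvalues of Toeplitz operators. The negative theorem of Serra Capizzano and Tyrtyshnikov [7] concerns outliers whose number has the order of the boundary. The obstruction found here has the order of the whole signal space, and is present in dimension one as well.

For spaces of polynomials, local band-limited limits were obtained by Kroó and Lubinsky [8] on the ball and the simplex, and they are the subject of Huang's recent preprint [9]. No novelty is claimed for the polynomial limit. What §4 adds is the passage to singular vectors of blurring operators, and the exponential case, where the relevant spaces are not polynomial. It uses Lubinsky's normal family method [10] and a variant of the Bernstein–Markov pseudometric (see [11]).

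After the definitions of §2, we treat subexponential blurs in §3. The signal space of an analytic blur is described in §4 and its preconditioning in §5. Examples and conclusions follow in §6 and §7.

## 2 Blurring operator and preconditioning

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $K\in L^1\cap L^2$ be real. Put $w=|\hat K|^2$, where $\hat K(\xi)=\int K(x)e^{-ix\cdot\xi}dx$. Write $\iota$ for extension by zero from $\Omega$, and $\operatorname{Op}(a)$ for the Fourier multiplier on $L^2(\mathbb R^d)$ with symbol $a$.

We take $A=\operatorname{Op}(\hat K)\iota$, so the whole blurred image is recorded. This is the continuous counterpart of a rectangular Toeplitz matrix as in [1, §4]. Then

$$W:=A^*A=\iota^*\operatorname{Op}(w)\iota=JJ^*,\qquad J:=\iota^*\operatorname{Op}(\sqrt w).\tag{2}$$

Let $E_\alpha$ be the spectral projection of $W$ for $(\alpha,\infty)$, and let $N_\alpha$ be its rank. All limits are taken as $\alpha\to0$, and $L:=\frac12\log(1/\alpha)$. The letters $c,C$ denote positive constants independent of $\alpha$.

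### 2.1 Three types of blur

Each type comes with a frequency scale $n=n(\alpha)\to\infty$.

**Type S.** For large $|\xi|$, $w(\xi)=e^{-2\omega(|\xi|)}$, where $\omega$ is $C^1$ and concave, $\omega'(r)\to0$, and $\liminf_{r\to\infty} r\omega'(r)>0$. We define $n$ by $\omega(n)=L$. Thus $L=o(n)$.

**Type E.** We have $w>0$ and $\log w(\xi)=-2h(\xi)+o(|\xi|)$ for some norm $h$. We put $n=L$.

**Type G.** There is a convex function $\omega:[0,\infty)\to[0,\infty]$, finite near 0, with $\omega(0)=0$ and $\omega(r)/r\to\infty$, such that

$$C^{-1}e^{-2\omega(C|\xi|)}\le w(\xi)\le Ce^{-2\omega(|\xi|)}.\tag{3}$$

We define $n$ by $\ell(n)=L$, where $\ell(m)=\inf_{r>0}\{m\log(m/r)+\omega(r)\}$.

Blurs of type E or G are called *analytic*. They include every nonzero blur with radial log-concave $w$.

**Lemma 2.1** *For type G, $\ell$ is continuous and $\ell(m)/m$ increases to infinity, so that $n=o(L)$. There is $r=r(\alpha)\ge c$ with*

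$$r=o(n),\qquad \omega(r)=O(n),\qquad L=n\log(n/r)+O(n).\tag{4}$$

*For types E and G, $n(\alpha^s)\sim s\,n(\alpha)$ for every $s>0$.*

**Proof.** The function $\ell$ is finite and convex, being a partial infimum of a jointly convex function. Substituting $r=\theta m$ shows that $\ell(m)/m$ is nondecreasing.

Let $r$ attain the infimum for $\ell(n)$ within 1. Comparison with $r/2$ gives $\omega(r)/2\le n\log2+1$, whence $r=o(n)$. Comparison with $2r$ gives $\omega(2r)\ge n\log 2-1$, whence $r\ge c$. This proves (4) and $\ell(n)/n\to\infty$.

The same $r$ gives $\ell(tn)\le t\ell(n)+O(n)$ for fixed $t>0$. Exchanging $n$ and $tn$ gives the reverse inequality, and the last claim follows. ∎

### 2.2 Circulants and negligible families

Whenever circulants occur, $\Omega=(-1,1)^d$. A *circulant* is a bounded operator that is diagonal in the basis $e_\nu=2^{-d/2}e^{i\pi\nu\cdot x}$, $\nu\in\mathbb Z^d$. We write $\operatorname{Circ}(a)$ for the circulant with eigenvalues $a(\pi\nu)$.

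We absorb $\tau$ into $D\ge0$. The nonzero eigenvalues of $M=DW$ are those of $D^{1/2}WD^{1/2}$. For exact data, $k$ steps of (1) multiply the error along an eigenvector with eigenvalue $\lambda$ by $(1-\lambda)^k$.

**Definition 2.1** A family of operators $X_\alpha$ is *negligible* if, for every $\epsilon>0$ and all small $\alpha$, it is the sum of an operator of norm at most $\epsilon$ and one of rank at most $\epsilon n^d$.

Negligible families are preserved by sums, products, adjoints, and multiplication by uniformly bounded families. We shall see that $N_\alpha$ has exact order $n^d$ for all three types.

## 3 Convergence analysis: the subexponential case

In this section the blur is of type S. We fix $q\in\{\frac12,1\}$ and put $a=w^q$, $\beta=\alpha^q$. The first lemma replaces $a$ by a symbol whose kernel has small support. Its tangent construction follows an idea of Erdős and Kővári [12].

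**Lemma 3.1** *Let $\eta,\epsilon>0$. For small $\alpha$ there is a symbol $v$ with $|v|\le C$, whose inverse Fourier transform is supported in $|x|\le\epsilon$, such that $|v-a|\le\eta(a+\beta)$ for $|\xi|\ge\epsilon n$.*

**Proof.** For large $|\xi|$ write $a=e^{-\varphi(|\xi|)}$. Extend $\varphi$ linearly to a concave increasing $C^1$ function on $[0,\infty)$. It is unbounded, and $\varphi'\to0$.

Let $l_0$ be the tangent at $r_0=0$. Given the tangent $l_j$ at $r_j$, choose $t_j>r_j$ with $l_j(t_j)=\varphi(t_j)+1$. Let $l_{j+1}$ be the tangent through $(t_j,\varphi(t_j)+1)$ that touches the graph at some $r_{j+1}>t_j$.

Since $\varphi(r_{j+1})\ge\varphi(r_j)+1$, we have $r_j\to\infty$. Concavity gives

$$\varphi\le\min_jl_j\le\varphi+1,\qquad l_{j+1}\ge l_j+1\ \text{ on }[0,r_j],\qquad l_j\ge l_{j+1}+1\ \text{ on }[r_{j+1},\infty).$$

Hence $\tilde a(\xi)=\sum_je^{-l_j(|\xi|)}$ lies between $e^{-1-\varphi(|\xi|)}$ and $4e^{-\varphi(|\xi|)}$. As a function of $|\xi|$, $\log\tilde a$ is convex and sublinear, so its derivative tends to 0. Thus $b=a/\tilde a$ is bounded and $\nabla b\to0$ at infinity.

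The inverse Fourier transform $\kappa$ of $\tilde a$ is a summable combination of Poisson kernels $c_ds(s^2+|x|^2)^{-(d+1)/2}$, with $s$ bounded. Cauchy's estimates on discs of radius $|x|/4$ give

$$\int_{|x|\ge\epsilon/4}|\partial_i^j\kappa|\le C^{j+1}j!.$$

Put $k=\lceil4L\rceil=o(n)$. Choose a cutoff $0\le\psi\le1$, equal to 1 for $|x|\le\epsilon/4$ and supported in $|x|\le\epsilon/2$, with $|\partial_i^j\psi|\le(Ck)^j$ for $j\le k$. Such an Ehrenpreis cutoff is obtained by mollifying an indicator function $k$ times [13, §1.4]. After $k$ integrations by parts,

$$|\tilde a-\widehat{\psi\kappa}|\le C(Ck/|\xi|)^k\le C\alpha^2\qquad(|\xi|\ge\epsilon n).$$

Finally, let $\phi$ be a Schwartz function of integral 1 whose inverse transform is supported in $|x|\le\epsilon/2$. Then $b*\phi-b\to0$ at infinity, so $v=(b*\phi)\widehat{\psi\kappa}$ has the required properties. ∎

**Lemma 3.2** *The family $Y=(\operatorname{Op}(a)\iota-\iota\operatorname{Circ}(a))\operatorname{Circ}(a+\beta)^{-1}$ is negligible.*

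**Proof.** Taylor expansion of $e^{-i\xi\cdot x}$ gives the following fact.

(T) If $V$ is a cube of side $\delta$ and $\delta R\ge1$, then $\operatorname{Op}(1_{|\xi|\le R})1_V$ is within $e^{-\delta R}$ of an operator of rank at most $C_d(\delta R)^d$.

Fix $\eta<1/2$. Since $\liminf r\omega'(r)>0$, there is $\Lambda\ge1$ such that $a\le\eta\beta$ for $|\xi|\ge\Lambda n$. Put $\epsilon=\eta\Lambda^{-d}$ and take $v$ from Lemma 3.1. Then

$$a=v+l+\zeta(a+\beta),$$

where $|\zeta|\le\eta$, and $l$ is bounded and supported in $|\xi|\le\epsilon n$.

Set $Y[u]=(\operatorname{Op}(u)\iota-\iota\operatorname{Circ}(u))\operatorname{Circ}(a+\beta)^{-1}$. Since $\operatorname{Op}(a+\beta)\iota\operatorname{Circ}(a+\beta)^{-1}=Y+\iota$, we obtain

$$(I-\operatorname{Op}(\zeta))Y=Y[v]+Y[l]+\operatorname{Op}(\zeta)\iota-\iota\operatorname{Circ}(\zeta).\tag{5}$$

The last two terms have norm at most $\eta$. By (T), and because $e^{-\epsilon n}=o(\beta)$, the term $Y[l]$ is within $o(1)$ of an operator of rank $C_d(\epsilon n)^d$.

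To treat $Y[v]$, let $S$ be the $2\epsilon$-neighborhood of $\partial\Omega$, and let $\tilde f$ be the periodic extension of $f$. The support property of $v$ gives

$$\operatorname{Op}(v)\iota f-\iota\operatorname{Circ}(v)f=\big(\operatorname{Op}(v)1_S1_\Omega-1_\Omega\operatorname{Op}(v)1_S\big)(1_S\tilde f),$$

and $\|1_S\tilde f\|\le C_d\|f\|$.

Split $\operatorname{Op}(v)1_S$ at $|\xi|=\Lambda n$. The high-frequency part has norm at most $3\eta\beta$. For the other part, cover $S$ by $C_d\epsilon^{1-d}$ disjoint cubes of side $\epsilon$ and apply (T). This part is within $o(\beta)$ of an operator of rank

$$C_d\epsilon^{1-d}(\epsilon\Lambda n)^d=C_d\eta n^d.$$

Since $\|(I-\operatorname{Op}(\zeta))^{-1}\|\le2$, formula (5) shows that $Y$ is within $C_d\eta$ of an operator of rank $C_d\eta n^d$. ∎

**Theorem 3.1** *Let the blur be of type S, let $\Omega=(-1,1)^d$, and let $Q_\alpha=\operatorname{Circ}(1_{w>\alpha})$.*

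1. *$E_\alpha-Q_\alpha$ is negligible, and $N_\alpha\sim\operatorname{rank}Q_\alpha\sim c\,n^d$.*
2. *Let $D=\operatorname{Circ}(\mathcal F_\alpha(w))$, where $0\le\mathcal F_\alpha(t)\le C/(t+\alpha)$. Then both $M$ and $D^{1/2}WD^{1/2}$ differ negligibly from $D\operatorname{Circ}(w)$.*
3. *For the low-pass filter $\mathcal F_\alpha(t)=t^{-1}1_{t>\alpha}$, the family $M-E_\alpha$ is negligible. For each $\epsilon\in(0,\frac12)$, $M$ has $(1+o(1))N_\alpha$ eigenvalues in $[1-\epsilon,1+\epsilon]$ and $o(N_\alpha)$ other eigenvalues above $\epsilon$.*

Part 2 covers the Tikhonov, low-pass and Hanke–Nagy–Plemmons filters. Here they are applied to the periodic blur, whereas [1] applies them to T. Chan's approximation.

**Proof.** With $q=1$,

$$\alpha(\operatorname{Circ}(w)+\alpha)^{-1}-\alpha(W+\alpha)^{-1}=\alpha(W+\alpha)^{-1}\iota^*Y$$

is negligible. By Weierstrass' theorem, so is $\phi(W/\alpha)-\phi(\operatorname{Circ}(w)/\alpha)$ for every $\phi$ continuous on $[0,\infty]$.

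Since $\liminf r\omega'(r)>0$, for fixed small $\delta$ at most $C\delta n^d$ indices satisfy $|w(\pi\nu)/\alpha-1|\le\delta$. Take $\phi=0$ on $[0,1]$ and $\phi=1$ on $[1+\delta,\infty]$. Then $(I-E_\alpha)\phi(W/\alpha)=0$, and letting $\delta\to0$ shows that $(I-E_\alpha)Q_\alpha$ is negligible.

Taking $\phi=1$ on $[0,1-\delta]$ and $\phi=0$ on $[1,\infty]$ does the same for $E_\alpha(I-Q_\alpha)$. Hence $E_\alpha-Q_\alpha$ is negligible, and the min–max principle compares the ranks.

For part 2, multiply $(\iota^*Y)^*$ on the left by the bounded family $D\operatorname{Circ}(w+\alpha)$. This proves the claim for $M$. With $q=1/2$, Lemma 3.2 shows that $\operatorname{Op}(\sqrt w)\iota D^{1/2}$ differs negligibly from the bounded family $\iota\operatorname{Circ}(\sqrt w)D^{1/2}$. Their Gram operators are $D^{1/2}WD^{1/2}$ and $D\operatorname{Circ}(w)$.

For the low-pass filter, $D\operatorname{Circ}(w)=Q_\alpha$. Part 3 follows from parts 1 and 2 and the min–max principle. ∎

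## 4 The signal space of an analytic blur

Now the blur is of type E or G, and $\Omega$ is any bounded Lipschitz domain. Put

$$\|F\|_w=\inf\{\|u\|:F=\operatorname{Op}(\sqrt w)u\}.$$

The singular value decomposition of $J$ gives two facts. Every $f\in\operatorname{ran}E_\alpha$ has an extension $F$ with $\|F\|_w\le e^L\|f\|$. Conversely,

$$\|(I-E_\alpha)F\|_{L^2(\Omega)}\le e^{-L}\|F\|_w.\tag{6}$$

### 4.1 Comparison with graded classes of functions

For real $m>0$ we define a class $\mathcal A_m$, together with a coordinate function $\sigma$.

- For type E, $\mathcal A_m$ consists of the functions $\int e^{ix\cdot\xi}d\mu(\xi)$ with $\int e^hd|\mu|\le e^m$. We put $\sigma(t)=\sin\gamma t$.
- For type G, $\mathcal A_m$ is the space $\mathcal P_m$ of polynomials of total degree at most $m$. We put $\sigma(t)=\gamma t$.

Here $\gamma>0$ is so small that $\gamma\operatorname{diam}\Omega\le\frac12$ and $\sigma(x_j)\in\mathcal A_1$ for all $j$. The classes are absolutely convex and invariant under conjugation and real translation. They satisfy

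$$1\in\mathcal A_m,\qquad\mathcal A_m\mathcal A_{m'}\subset\mathcal A_{m+m'},\qquad e^t\mathcal A_m\subset\mathcal A_{m+t}\quad(t\ge0).\tag{7}$$

Fix a bounded complex neighborhood $U$ of $\overline\Omega$. For type E we require $|\xi\cdot\operatorname{Im}z|\le h(\xi)/2$ for all $z\in U$ and all $\xi$.

**Lemma 4.1**

1. *Every $F\in\mathcal A_m$, $m\ge1$, is within $e^{-m}$ on $U$ of a polynomial of degree at most $Cm$.*
2. *Let $s>1$. For small $\alpha$, every $F$ with $\|F\|_w\le e^L$ is within $e^{-n}$ on $U$ of an element of $\mathcal A_{sn}$.*
3. *For type G, let $0<s<1$ and $p>0$. For small $\alpha$ there is a linear map $P\mapsto F$ on $\mathcal P_{sn}$ such that, when $\|P\|_{L^2(\Omega)}\le1$,*
$$\sup_\Omega|P-F|\le e^{-pL},\qquad\|F\|_w\le e^{sL+O(n)}.$$
4. *Let $0<s<1$. If $F_n\in\mathcal A_{sn}$ is bounded in $L^2(\Omega)$, then $\|(I-E_\alpha)F_n\|\to0$.*

**Proof.** Fix $\phi\in L^2(\mathbb R^d)$ with spectrum in the unit ball, $0\le\phi\le1$ and $\phi(0)=1$.

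*Part 1.* Only type E needs proof. The part of $\mu$ with $h>6m$ contributes at most $e^{-2m}$ on $U$. In the other part, expand the exponential to order $Cm$.

*Part 2, type E.* By Cauchy–Schwarz, $\int_{h\le5n}e^h|\hat F|\le e^{n+o(n)}$. The remaining frequencies contribute on $U$ at most

$$Ce^n\Big(\int_{h>5n}e^hw\Big)^{1/2}\le e^{-3n/2+o(n)}.$$

*Part 2, type G.* From $\ell(k)\le k\log(2k/t)+\omega(t)/2$ we get

$$t^ke^{-\omega(t)}\le(2k)^ke^{-\ell(k)}e^{-\omega(t)/2}.$$

By Cauchy–Schwarz, the homogeneous Taylor part of $F$ of degree $k$ is therefore at most $C^{k+1}e^{L-\ell(k)}$ on $U$. Since $\ell(k)\ge kL/n$ for $k\ge n$, the sum over $k>sn$ is at most $e^{-(s-1)L+O(n)}\le e^{-n}$.

*Part 3.* Put $\theta=c_0r/n$, with $r$ as in (4) and $c_0$ a small constant. Thus $\theta^{-n}=e^{L+O(n)}$. The moduli of the coefficients of $P$ have sum at most $C^n$. For the power series

$$P(\theta^{-1}\arcsin y_1,\dots,\theta^{-1}\arcsin y_d)$$

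the corresponding sum is therefore at most $e^{sL+O(n)}$.

Truncate this series at total degree $k=\lceil(p+2)n\rceil$ and substitute $y_j=\sin\theta x_j$. Call the resulting trigonometric polynomial $T$, and set

$$F(x)=T(x)\big(1-(1-\phi(\theta x))^k\big).$$

On $\Omega$ we have $|P-F|\le e^{sL+O(n)}(C\theta)^k\le e^{-pL}$. The second factor of $F$ is at most $k\phi(\theta x)$, and $\theta\ge c/n$, so $\|F\|_{L^2(\mathbb R^d)}\le e^{sL+O(n)}$.

The spectrum of $F$ lies in $|\xi|\le2k\theta$. For small $c_0$, (3) and (4) give $w\ge e^{-O(n)}$ there, which proves the bound on $\|F\|_w$.

*Part 4.* For type G, use part 3 and (6). For type E, discard the part of $\mu$ with $h>n$, which contributes at most $e^{-(1-s)n}$ on $\mathbb R^d$. Multiply the rest by $\phi(x/n)$. These changes are $o(1)$ in $L^2(\Omega)$.

Uniformly for $h(\xi)\le n$ we have $\|e^{ix\cdot\xi}\phi(x/n)\|_w\le e^{h(\xi)+o(n)}$. The new function thus has $w$-norm at most $e^{sn+o(n)}$, and (6) applies. ∎

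We also use three classical inequalities, which come from the bounds for Legendre polynomials and from Bernstein's lemma. For $I=(-1,1)^d$, $m\ge1$ and $P\in\mathcal P_m$,

$$|P(x)|^2\le Cm^d\prod_j(1-x_j^2)^{-1/2}\,\|P\|^2_{L^2(I)}\qquad(x\in I),\tag{8}$$

$$\sup_I|P|\le Cm^d\|P\|_{L^2(I)},\qquad|P(z)|\le\sup_I|P|\,\prod_j\Big|z_j+\sqrt{z_j^2-1}\Big|^m.\tag{9}$$

The roots are chosen so that each factor is at least 1. Every point of $\overline\Omega$ lies in a parallelepiped of fixed size and shape contained in $\overline\Omega$, so these inequalities apply up to the boundary.

### 4.2 The local band

**Definition 4.1** For $x\in\Omega$, the *local band* $B(x)$ is the closed convex hull of

$$\Big\{\frac{\nabla F(x)}{m+2}:\ m>0,\ F\in\mathcal A_m\text{ real},\ \sup_\Omega|F|\le1\Big\}.$$

We write $PW_x$ for the space of $L^2$ functions with spectrum in $B(x)$.

The set $B(x)$ is symmetric. It is bounded, by Lemma 4.1(1) and (9). It has interior points, as the translates of $\sigma$ show. Its support function $b_x(y)$ is lower semicontinuous in $x$, hence measurable. Taking real parts gives

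$$|y\cdot\nabla F(x)|\le(m+2)\,b_x(y)\qquad\text{for }F\in\mathcal A_m,\ \sup_\Omega|F|\le1.\tag{10}$$

Fix $x\in\Omega$. The map $f\mapsto n^{-d/2}(\iota f)(x+\cdot/n)$ is an isometry into $L^2(\mathbb R^d)$. Let $\Pi_n$ be the orthogonal projection onto the image of the signal space.

For $\eta>0$ and odd $k\sim\eta n$, define the localizing function

$$\Psi_n(x+t)=\prod_j\big(1-\sigma(t_j)^2\big)^k\,\frac{\sin(k\arcsin\sigma(t_j))}{k\,\sigma(t_j)}.$$

Each factor is a polynomial in $\sigma(t_j)$ of degree at most $3k$, and the moduli of its coefficients have sum at most $6^k$. So $\Psi_n\in\mathcal A_{C\eta n}$ by (7), with $C$ independent of $\eta$.

We have $\Psi_n(x)=1$ and $\nabla\Psi_n(x)=0$. On $\Omega$, outside any fixed neighborhood of $x$, $\Psi_n$ is exponentially small in $n$. Finally, for $x+u/n\in\Omega$,

$$|\Psi_n(x+u/n)|\le\prod_j\min\Big(1,\frac{C_\eta}{|u_j|}\Big),\qquad\Psi_n(x+u/n)\to\prod_j\frac{\sin\eta\gamma u_j}{\eta\gamma u_j}.\tag{11}$$

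**Lemma 4.2** *Every sequence $G_n\in\operatorname{ran}\Pi_n$ with $\|G_n\|\le1$ has a subsequence converging locally uniformly to some $G\in PW_x$.*

**Proof.** Fix $s>1$. By Lemma 4.1(1,2), the analytic extension of $G_n(n(\cdot-x))$ is within $O(e^{-n})$ on $U$ of some $F_n\in\mathcal A_{sn}$, and also of a polynomial of degree $O(n)$. This polynomial has $L^2(\Omega)$ norm $O(n^{-d/2})$. By (8) and (9):

- $F_n$ is uniformly bounded on a fixed real ball about $x$;
- $F_n(x+u/n)$ is locally uniformly bounded for $u\in\mathbb C^d$;
- $|F_n|\le e^{O(\sqrt n)}$ at real points within distance $O(1/n)$ of $\Omega$.

By Montel's theorem, a subsequence of $F_n(x+u/n)$ converges to an entire function $G$. It is bounded on $\mathbb R^d$ and lies in $L^2$ by Fatou's lemma. It is also the limit of $G_n$, so it does not depend on $s$.

Let $H=\sum c_jG(\cdot+a_j)$ be a finite combination of real translates, and put $H_n=\sum c_jF_n(\cdot+a_j/n)$. The bounds above and the properties of $\Psi_n$ give

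$$\limsup_n\ \sup_\Omega|\Psi_nH_n|\le\|H\|_\infty.$$

Apply (10) to $\Psi_nH_n/\Lambda\in\mathcal A_{(s+C\eta)n+O(1)}$, where $\Lambda>\|H\|_\infty$. In the limit,

$$|\partial_yH(0)|\le(s+C\eta)\,b_x(y)\,\Lambda,\qquad\partial_y=y\cdot\nabla.$$

Let $s\to1$, $\eta\to0$ and $\Lambda\to\|H\|_\infty$, and translate $H$. This gives $\|\partial_yH\|_\infty\le b_x(y)\|H\|_\infty$.

Difference quotients of $H$ are again combinations of translates of $G$. Iterating and passing to the limit, we find

$$\|\partial_y^kG\|_\infty\le b_x(y)^k\|G\|_\infty\qquad(k\ge1).$$

Let $\psi$ be a test function supported in $|\xi\cdot y|\ge b_x(y)+\delta$. The Fourier transform of $\psi(\xi)(\xi\cdot y)^{-k}$ has $L^1$ norm $O\big(k^{d+1}(b_x(y)+\delta)^{-k}\big)$. Pairing it with $\partial_y^kG$ and letting $k\to\infty$ gives $\int\hat G\psi=0$. Since $y$ is arbitrary, $\hat G$ is supported in $B(x)$. ∎

**Lemma 4.3** *For every $G\in PW_x$, $\Pi_nG\to G$ in $L^2$.*

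**Proof.** Call $\xi$ *attainable* if there are $P_n\in\mathcal A_n$, for all large real $n$, that are uniformly bounded on $\Omega$ and satisfy $P_n(x+u/n)\to e^{i\xi\cdot u}$ locally uniformly. The attainable set is symmetric by conjugation. It is convex, as the products $P_{tn}P'_{(1-t)n}$ show.

Let $F\in\mathcal A_m$ be real, with $\sup_\Omega|F|\le1$ and $\nabla F(x)\ne0$. Write $F=\cos\vartheta$ on $\Omega$, so that $\vartheta_0=\vartheta(x)\in(0,\pi)$. With the Chebyshev polynomials $T_k$ and $k=\lfloor n/(m+2)\rfloor$, put

$$P_n=e^{-ik\vartheta_0}\Big(T_k(F)+i\,\frac{T_{k-1}(F)-T_{k+1}(F)}{2\sin\vartheta_0}\Big)=e^{-ik\vartheta_0}\Big(\cos k\vartheta+i\,\frac{\sin\vartheta}{\sin\vartheta_0}\sin k\vartheta\Big).$$

The moduli of the coefficients of $T_k$ have sum at most $3^k$, and $\log3<2$. Hence $P_n\in\mathcal A_n$ for large $n$.

This shows that $-\nabla F(x)/((m+2)\sin\vartheta_0)$ is attainable. By symmetry and convexity, so is $\nabla F(x)/(m+2)$, and then so is every interior point of $B(x)$.

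If $\xi$ is an interior point, then $\xi/s$ is attainable for some $s<1$, by a family $P_n$ say. For small $\eta$, the functions $n^{d/2}P_{sn}\Psi_n$ lie in $\mathcal A_{s'n}$ with $s'<1$. By (11) and dominated convergence, their rescalings converge in $L^2$ to

$$e^{i\xi\cdot u}\prod_j\frac{\sin\eta\gamma u_j}{\eta\gamma u_j}.$$

Lemma 4.1(4) proves the claim for this function. Its Fourier transform is a multiple of the indicator of a small cube centered at $\xi$. By Lebesgue's differentiation theorem, these indicators span a dense subspace of $L^2(B(x))$. ∎

**Theorem 4.1** *Let the blur be of type E or G, and let $\Omega$ be a bounded Lipschitz domain. For every $x\in\Omega$, the kernel of $E_\alpha$ satisfies*

$$n^{-d}E_\alpha\Big(x+\frac un,\,x+\frac vn\Big)\longrightarrow\frac1{(2\pi)^d}\int_{B(x)}e^{i(u-v)\cdot\xi}\,d\xi,\tag{12}$$

*locally uniformly in $u,v$. The same limit holds for the kernel of the Landweber operator $I-(I-\tau W)^k$, with fixed $0<\tau\le1/\|W\|$ and $\alpha=1/k$.*

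**Proof.** The left side of (12) is the kernel $\Pi_n(u,v)$. Let $v_n\to v$. By Lemma 4.2, evaluation at $v_n$ is uniformly bounded on $\operatorname{ran}\Pi_n$. Hence $\Pi_n(\cdot,v_n)$ is bounded in $L^2$. Along subsequences it converges, weakly and locally uniformly, to some $H\in PW_x$.

For $G\in PW_x$, Lemmas 4.2 and 4.3 give $\Pi_nG\to G$ locally uniformly. Therefore

$$\langle G,H\rangle=\lim(\Pi_nG)(v_n)=G(v).$$

So $H$ is the reproducing kernel of $PW_x$ at $v$, which proves (12).

For the second claim, write

$$I-(I-\tau W)^k=\int_0^{k/\tau}\tau(1-\tau t/k)^{k-1}E_{t/k}\,dt.$$

The weight is a probability density bounded by $\tau e^{-\tau t/2}$. By Lemma 2.1, $n(t/k)\sim n(1/k)$ for each $t$. By Lemmas 2.1 and 4.1 and (8), the kernel of $E_{t/k}$ near $x$ is at most $Cn^d(1+|\log t|)^d$. Dominated convergence finishes the proof. ∎

### 4.3 Dimension and Fourier content

**Corollary 4.1** *Let the blur be of type E or G, and let $\Omega=(-1,1)^d$. Put*

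$$\rho(\xi)=2^{-d}\,|\{x\in\Omega:\xi\in B(x)\}|.$$

*Let $\rho_\alpha$ be the step function equal to $\|E_\alpha e_\nu\|^2$ on the cell $\frac\pi n(\nu+[0,1)^d)$.*

1. *$N_\alpha\sim(n/2\pi)^d\int_\Omega|B(x)|\,dx$, and the integral is finite. In particular, $N_{\alpha^s}\sim s^dN_\alpha$.*
2. *$\rho_\alpha\to\rho$ in $L^1(\mathbb R^d)$, and $\rho$ has a positive lower bound on every bounded set.*
3. *As $Q$ ranges over the orthogonal projections onto spans of Fourier vectors,*
$$\frac1{N_\alpha}\min_Q\|E_\alpha-Q\|_{HS}^2\longrightarrow\frac{\int\min(\rho,1-\rho)}{\int\rho}>0.\tag{13}$$

**Proof.** Lemma 4.1(1,2) and (8) give $E_\alpha(x,x)\le Cn^d\prod_j(1-x_j^2)^{-1/2}$. Part 1 follows from (12) by dominated convergence.

Put $\kappa_n(x,u)=n^{-d}E_\alpha(x+u/n,x)$, extended by zero. By (12) it converges pointwise to the function $\kappa$ whose Fourier transform in $u$ is $1_{B(x)}$. By part 1, $\|\kappa_n\|^2=n^{-d}N_\alpha\to\|\kappa\|^2$. Hence $\kappa_n\to\kappa$ in $L^2(\Omega\times\mathbb R^d)$.

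To any $\psi$ in this space associate the operator on $L^2(\Omega)$ with kernel $(x',x)\mapsto n^d\psi(x,n(x'-x))$. Let $\Gamma_n\psi$ be the step function formed from its diagonal entries in the basis $e_\nu$. The diagonal is controlled by the Hilbert–Schmidt norm, so $\|\Gamma_n\psi\|_2\le\pi^{d/2}\|\psi\|$.

For smooth compactly supported $\psi$ and large $n$, these entries are the values of $2^{-d}\int_\Omega\hat\psi(x,\cdot)\,dx$ at the points $\pi\nu/n$. By density,

$$\rho_\alpha=\Gamma_n\kappa_n\to\rho\quad\text{in }L^2.$$

Part 1 says that $\int\rho_\alpha\to\int\rho$, so Scheffé's lemma gives convergence in $L^1$.

For the lower bound, use $F=T_k(\sigma(x_j)/\sigma(1))\in\mathcal A_{Ck}$ in Definition 4.1. Since $\limsup_k|\sin k\vartheta|\ge\frac12$ for $0<\vartheta<\pi$, we obtain

$$B(x)\supset\Big\{\xi:\sum_j|\xi_j|\sqrt{1-x_j^2}\le c\Big\},\tag{14}$$

with $c$ independent of $x$. So $B(x)$ contains any prescribed ball for all $x$ sufficiently near a corner. This proves part 2.

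If $Q$ projects onto the $e_\nu$ with $\nu\in\Sigma$, then

$$\|E_\alpha-Q\|^2_{HS}=\sum_{\nu\notin\Sigma}\|E_\alpha e_\nu\|^2+\sum_{\nu\in\Sigma}\big(1-\|E_\alpha e_\nu\|^2\big).$$

Minimizing term by term and using part 2 gives the limit in (13). It is positive because $\rho$ is positive and integrable. ∎

## 5 Convergence analysis: the analytic case

Let the blur be of type E or G, and let $\Omega=(-1,1)^d$. Let $D=D_\alpha\ge0$ be any family of circulants, with eigenvalues $\lambda^D_\nu$, satisfying the following hypothesis.

**(H)** For some $p>0$, $\|D\|\le\alpha^{-p}$. For some $C_0$, only $o(N_\alpha)$ eigenvalues of $M=DW$ exceed $C_0$.

The first condition holds for the filters in Theorem 3.1, whichever circulant approximation they are applied to. The second, with $C_0=2$, says that (1) blows up along only a negligible number of directions.

Put $X=D^{1/2}J$. Its squared singular values are the eigenvalues of $M$. By (H),

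$$X=X_0+X_1,\qquad\|X_0\|\le\sqrt{C_0},\qquad\operatorname{rank}X_1=o(n^d).\tag{15}$$

Lemma 4.1(1,2), applied at the level $\alpha^{p+3}$, gives a constant $C_1\ge1$ with the following property.

(P) Every $F$ with $\|F\|_w\le1$ is within $e^{-(p+3)L}$ on $U$ of an element of $\mathcal P_{C_1n}$.

We shall prove that, for every $\epsilon\in(0,1)$ and all small $\alpha$,

$$X=ZJ+X'+X'',\qquad\|Z\|\le e^{2\epsilon L},\quad\|X'\|\le e^{-2L},\quad\operatorname{rank}X''\le C_2\epsilon n^d,\tag{16}$$

with $C_2$ independent of $\epsilon$. Thus, apart from few directions, $D$ amplifies by no more than an arbitrarily small power of $1/\alpha$.

**Lemma 5.1** *For type E, (H) implies (16).*

**Proof.** Recall that $L=n$. Choose $\Lambda_0$ such that $\sqrt w\le e^{-(p+3)L}$ for $|\xi|\ge\Lambda_0n$, and put $\Lambda=\Lambda_0e^{3/\epsilon}$. We divide the Fourier indices into three groups.

*Moderate frequencies with small weights.* Let $P'$ project onto the indices with $\pi|\nu|_\infty\le\Lambda n$ and $\lambda_\nu^D\le e^{4\epsilon L}$. Take $Z=P'D^{1/2}$.

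*Moderate frequencies with large weights.* Let $P''$ project onto the other indices with $\pi|\nu|_\infty\le\Lambda n$. Then

$$P''E_{\alpha^\epsilon}=(P''D^{-1/2})\,X\,(J^*W^{-1}E_{\alpha^\epsilon}),$$

where the inverses are taken on the ranges of the adjacent projections. The outer factors have norms at most $e^{-2\epsilon L}$ and $e^{\epsilon L}$. By (15), $P''E_{\alpha^\epsilon}$ is negligible.

This operator has norm at most 1 and rank $O(n^d)$, so $\|E_{\alpha^\epsilon}P''\|_{HS}^2=o(n^d)$. At the scale $n(\alpha^\epsilon)=\epsilon n$, the cells of these indices lie in a fixed bounded set. Corollary 4.1(2) therefore forces $\operatorname{rank}P''=o(n^d)$.

*High frequencies.* Let $P_j$ project onto the indices with $\pi|\nu_j|>\Lambda n$. Put $Y_j=P_jX\operatorname{Op}(1_{|\xi|\le\Lambda_0n})$, so that $\|P_jX-Y_j\|\le e^{-3L}$.

We use a displacement equation, in the spirit of [14]. Integration by parts in $x_j$ gives

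$$Y_j=\Theta_jY_j\Xi_j+R_j,\qquad\Theta_je_\nu=\frac{P_je_\nu}{\pi\nu_j},\qquad\Xi_j=\operatorname{Op}(\xi_j1_{|\xi|\le\Lambda_0n}).$$

The boundary term $R_ju$ is formed as follows. Take the difference of the traces of $\operatorname{Op}(\sqrt w\,1_{|\xi|\le\Lambda_0n})u$ on the faces $x_j=\pm1$. Multiply its Fourier coefficients by factors of modulus $O(1/|\nu_j|)$, which defines a bounded map into $\ell^2(\mathbb Z^d)$. Then apply $P_jD^{1/2}$.

By (P), $R_j$ is within $Ce^{-3L}$ of an operator of rank $Cn^{d-1}$, with $C$ independent of $\epsilon$. Moreover, $\|\Theta_j\|\,\|\Xi_j\|\le e^{-3/\epsilon}$. Iterating $k=\lceil\epsilon n\rceil$ times gives

$$Y_j=\Theta_j^kY_j\Xi_j^k+\sum_{i<k}\Theta_j^iR_j\Xi_j^i.$$

By (15), $Y_j$ is within $Ce^{-3L}$ of an operator of rank $C\epsilon n^d$.

The projection onto the third group is $\sum_j\prod_{i<j}(I-P_i)\,P_j$. Adding the three contributions proves (16). ∎

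For type G we use a different argument, based on the behavior of polynomials under periodic convolution. Let $[P]$ be the sum of the moduli of the coefficients of a polynomial in $d$ variables. Mahler's inequality [15] gives

$$[P]\,[Q]\le2^{\,d\deg(PQ)}\,[PQ].\tag{17}$$

**Lemma 5.2** *For type G, (H) implies (16).*

**Proof.** For $P\in\mathcal P_{C_1n}$ divisible by $z_1\cdots z_d$, define

$$F_P=\sum_{\nu_1\cdots\nu_d\ne0}(-1)^{\nu_1+\dots+\nu_d}\,P\Big(\frac n{\nu_1},\dots,\frac n{\nu_d}\Big)e_\nu.$$

For $j\ge1$, the series $\sum_{\mu\neq0}(-1)^\mu\mu^{-j}e^{i\pi\mu t}$ is a rescaled Bernoulli polynomial of degree $j$ on $(-1,1)$. Hence $F_P\in\mathcal P_{C_1n}$. We claim that

$$[P]\le C^n\|F_P\|.\tag{18}$$

To see this, put $k=\lceil C_1n\rceil$ and interpolate $P$ in each variable at the nodes $n/\mu$, $k\le\mu\le2k$. The values of $P$ on this grid are at most $\|F_P\|$. The nodes are bounded, and $|n/\mu-n/\mu'|\ge c|\mu-\mu'|/k$. So the $i$-th Lagrange polynomial has coefficient norm at most

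$$\frac{C^kk^k}{i!\,(k-i)!}\le(2eC)^k,$$

which proves (18).

*One polynomial on which $D$ is small.* Put $\delta=\epsilon/(8d)$ and

$$P_*(z)=\prod_j\Big(z_j\prod_{0<|\mu|\le\delta n}(1-\mu z_j/n)\Big).$$

Its degree is at most $\epsilon n/2$ for large $n$. The multiples of $P_*$ in $\mathcal P_{\epsilon n}$ therefore form a space of dimension at least $c(\epsilon n)^d$.

For $P$ in this space, $F_P\in\mathcal P_{\epsilon n}$. By Lemma 4.1(3) there is $u_P$, depending linearly on $P$, with

$$\|F_P-Ju_P\|\le Ce^{-pL}\|F_P\|,\qquad\|u_P\|\le e^{\epsilon L+O(n)}\|F_P\|.$$

By (15), some nonzero $P_0$ in this space satisfies $X_1u_{P_0}=0$. Consequently

$$\|D^{1/2}F_{P_0}\|\le e^{\epsilon L+O(n)}\|F_{P_0}\|.$$

The Fourier coefficients of $F_{P_0}$ vanish unless all $|\nu_j|>\delta n$. For such $\nu$ they are at most $\delta^{-\epsilon n}[P_0]\prod_j|n/\nu_j|$. Thus $\|F_{P_0}\|\le e^{O(n)}[P_0]$.

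*Its multiples.* Let $Q\in\mathcal P_{(C_1-\epsilon)n}$. Each Fourier coefficient of $F_{P_0Q}$ is that of $F_{P_0}$ times a number of modulus at most $\delta^{-C_1n}[Q]$. Since $D$ is diagonal in the Fourier basis, (17) and (18) give

$$\|D^{1/2}F_{P_0Q}\|\le e^{\epsilon L+O(n)}[P_0][Q]\le e^{\epsilon L+O(n)}\|F_{P_0Q}\|\le e^{2\epsilon L}\|F_{P_0Q}\|.$$

The last step uses $n=o(L)$.

By (18), the map $Q\mapsto F_{P_0Q}$ is injective. Its image $V$ therefore has codimension at most $C\epsilon n^d$ in $\mathcal P_{C_1n}$, with $C$ independent of $\epsilon$.

Let $\Pi_V$ and $\Pi$ be the orthogonal projections of $L^2(\Omega)$ onto $V$ and $\mathcal P_{C_1n}$. Take

$$Z=D^{1/2}\Pi_V,\qquad X'=D^{1/2}(I-\Pi)J,\qquad X''=D^{1/2}(\Pi-\Pi_V)J.$$

By (P), $\|X'\|\le Ce^{-3L}$, and (16) follows. ∎

**Theorem 5.1** *Let the blur be of type E or G, let $\Omega=(-1,1)^d$, and let the circulants $D\ge0$ satisfy (H). For every $0<s\le1$,*

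$$\#\{\text{eigenvalues of }M\text{ above }\alpha^s\}\le(1+o(1))N_{\alpha^s}=(s^d+o(1))N_\alpha.\tag{19}$$

*Consequently:*

1. *Only $o(N_\alpha)$ eigenvalues of $M$ exceed any fixed positive number.*
2. *If $k$ steps of (1) halve the error along $(1-o(1))N_\alpha$ eigendirections, then $k\ge\alpha^{-1+o(1)}$.*

The bound (19) is attained by $D=I$. The unpreconditioned method also achieves the task in part 2 in $O(1/\alpha)$ steps, so the exponent is sharp.

**Proof.** By (16) and the min–max principle, for small $\alpha$ the number of singular values of $X$ above $e^{-sL}$ is at most

$$N_{\alpha^{s+3\epsilon}}+C_2\epsilon n^d.$$

Apply Corollary 4.1(1) and let $\epsilon\to0$ to obtain (19). Letting $s\to0$ gives part 1.

If $|1-\lambda|^k\le\frac12$, then $\lambda\ge1/(2k)$. So when $k<\alpha^{-s}/2$ with $s<1$, the error is halved along at most $(s^d+o(1))N_\alpha$ eigendirections. This proves part 2. ∎

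## 6 Examples

Throughout this section $\Omega=(-1,1)^d$.

### 6.1 Crossing the threshold

The transfer function $\hat K(\xi)=e^{-|\xi|^a}$ is of type S for $0<a<1$, of type E for $a=1$, and of type G for $a>1$. By Theorems 3.1 and 5.1, circulants satisfying (H) can cluster $(1+o(1))N_\alpha$ eigenvalues at 1 exactly when $a<1$. Long-exposure atmospheric turbulence ($a=5/3$) and the Gaussian ($a=2$) lie on the negative side.

The finitely smoothing blurs $\hat K=(1+|\xi|^2)^{-b}$, $b>d/4$, are of type S.

The Moffat PSF $(1+|x|^2/a^2)^{-b}$, $b>d/2$, is of type E with $h(\xi)=a|\xi|$. For any blur of type E, sine waves show that $B(x)\supset\{h\le1\}$. By (14), the inclusion is strict near the boundary. So $N_\alpha$ asymptotically exceeds the number of frequencies with $w(\pi\nu)>\alpha$ by a constant factor greater than 1.

### 6.2 Gaussian and band-limited blurs

Every nondegenerate Gaussian is of type G. So is every band-limited PSF with $\hat K(0)\neq0$, such as the Airy pattern. For all these blurs the local band is the same:

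$$B(x)=\Big\{\xi:\sum_j|\xi_j|\sqrt{1-x_j^2}\le1\Big\}.$$

This is the known Bernstein–Markov body of the cube (see [11]). The inclusion $\subset$ is Bernstein's inequality for $F(\cos\theta_1,\dots,\cos\theta_d)$ along lines. For the reverse inclusion, use $F=T_k(tx_j)$, choosing $t\uparrow1$ so that $\limsup_k|\sin(k\arccos(tx_j))|=1$.

Thus the blur is space-invariant, but the limiting resolution of the Landweber method is not. It improves towards the edges of the support, and its shape no longer depends on the PSF.

For $d=1$, we have $\rho(\xi)=1$ when $|\xi|\le1$, and $\rho(\xi)=1-\sqrt{1-\xi^{-2}}$ otherwise. Direct integration gives

$$\int\rho=\pi,\qquad\int\min(\rho,1-\rho)=\pi/3.$$

By (13), the squared Hilbert–Schmidt distance from the signal projection to the nearest Fourier projection is $(\frac13+o(1))N_\alpha$.

## 7 Conclusions

Within types S, E and G on a cube, the questions of [1] have a sharp answer. The Fourier description of the signal space holds exactly for the non-analytic type S. The same is true of a cluster of full size at 1 with negligibly many outliers, for circulants of polynomially bounded norm. For analytic blurs the Fourier description is replaced by the local law (12), and no circulant satisfying (H) improves the exponent of the Landweber method.

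The results have the following limits.

- They are asymptotic in $\alpha$ for a fixed continuous blur. They do not exclude useful gains for a narrow PSF at moderate $\alpha$, such as those reported in [1].
- In the positive case, the $o(N_\alpha)$ exceptional eigenvalues may be large. They may have to be deflated before (1) can run with a unit step.
- The iteration bound concerns the linear stationary method, without projection or Krylov acceleration.
- The preconditioning theorems concern uncropped data. If the data are cropped to $\Omega$ and $\hat K\ge0$ is itself of type E or G, the blurring operator has the form (2) with $w=\hat K$. Section 4 then still describes its signal space.
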